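# The Limits of Accelerating Average Consensus by Delayed Feedback, With and Without Extra Control Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Laplacian average consensus algorithm can converge on a connected undirected graph when all agents use the same affine combination of current and outdated disagreement feedback. Moradian and Kia characterized the best single delay for a fixed split factor. Let $\rho_0$ be the delay-free rate, let $\kappa$ be the ratio of the extreme nonzero Laplacian eigenvalues, and let $D=\kappa\rho_0/(\kappa-1)$. We first optimize the delay and the split factor jointly. The supremum of the rate equals $D$ for $1<\kappa\le5/2$ and is at most $1.8\rho_0$ for larger $\kappa$. With arbitrarily many delays and $\kappa>1$, we identify the supremum exactly and show that it lies in $(2D,8D]$. We then require that the peak Euclidean norm of the control input, for static references, not increase. The supremum is now of order $\rho_0\ln(\mathrm e+\ln\frac{\kappa}{\kappa-1})$, with leading constant between $1.08$ and $1.45$ as $\kappa\to1$. On every graph it is at least $2\rho_0$ and exceeds the best rate of one delay with split factor in $(0,1]$.

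## I. Introduction

In average consensus, networked agents compute the mean of their reference signals by exchanging information with their neighbors [2], [3]. On a connected undirected graph, the standard algorithm with gain $\alpha$ converges at the rate $\rho_0=\alpha\lambda_2$, where $\lambda_2$ is the smallest nonzero Laplacian eigenvalue. A larger gain improves the rate but raises the control effort in proportion. It is therefore useful to know what can be achieved at a fixed gain.

Outdated feedback is one way to do better. Cao and Ren [4] obtained acceleration from equal parts of current and delayed feedback. For purely delayed feedback, Qiao and Sipahi [5] and Moradian and Kia [6] showed that the rate is at most $\mathrm e\rho_0$, and [6] gives the best delay. The closest work is that of Moradian and Kia [1], who give weight $1-k$ to the current feedback and $k$ to one delayed term. For fixed $k>0$, their Theorem IV.2 characterizes the accelerating delays and locates the best one by an implicit equation. For acceleration without extra effort they propose $k\in(0,1]$, where the rate is again at most $\mathrm e\rho_0$.

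Several delays have been used for consensus design [7] and for scalar pole placement [8], with the gains as design variables. In discrete time, Sarlette [9] and Yi, Chai and Zhang [10] found the best worst-case rate of consensus with local memory over an interval of eigenvalues. It is also observed in [10] that longer memory can do better on a particular graph. To our knowledge, the best rate for the affine feedback of [1] has not been determined, either for one delay with free $k$ or for several delays.

In this paper we obtain the following results for connected undirected graphs.

- Theorem IV.1 reduces the joint optimization of one delay and its split factor to an explicit function of one variable. It gives a closed form when $\kappa=\lambda_N/\lambda_2\le5/2$.
- Theorem IV.2 gives the exact supremum of the rate over all finite affine combinations. Theorem IV.3 gives explicit combinations that approach the best rate that can be guaranteed on the whole interval between $\lambda_2$ and $\lambda_N$.
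- Theorem IV.4 determines, up to absolute constants, the best rate that needs no extra peak effort for static references. In particular, the bound $\mathrm e\rho_0$ is a limitation of one delay and does not follow from the effort constraint.

Theorem IV.2 builds on a known principle: a controller that works for several gains defines an analytic function that omits several values. This idea goes back to gain margin optimization [11]. The modular function has been used in this way for simultaneous stabilization [12], and the extremal map that we need is Minda's Hurwitz covering [13]. The geometric weights in Theorem IV.3 are a sampled form of critically damped heavy-ball dynamics [14]. The lower bound in Theorem IV.4(b) adapts the Laplace transform of the Dickman function of number theory [15].

*Organization:* Section II collects the preliminaries, and Section III states the problem. Section IV presents the results, Section V evaluates them on two graphs, and Section VI concludes. Auxiliary lemmas are proved in the appendices.

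## II. Notations and Preliminaries

We write $\mathbb D$ for the open unit disc and $\Pi_\rho=\{s\in\mathbb C:\operatorname{Re}s\ge-\rho\}$. The Euclidean norm is $\|\cdot\|$, and $\gamma=0.5772\ldots$ is Euler's constant. Functions of time vanish for $t<0$. Their Laplace transform is denoted by a hat and their convolution by $*$. The Laplacian $\mathbf L$ of a connected undirected weighted graph has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

For $y\ge0$, let $\theta\in[0,\pi)$ solve $\theta\tan(\theta/2)=y$. Define
$$B(y)=\frac{\theta}{\sin\theta},\qquad B(0)=1,\qquad b(r)=\frac{r}{1-\mathrm e^{-r}}\quad(r>0).$$
The first lemma is a form of Hayes's criterion [16]. Appendix A proves it, including the boundary cases that we need.

**Lemma II.1** (Roots of a scalar delay equation). Let $v>0$ and $y\in\mathbb R$. The function $f(w)=w+y-v(1-\mathrm e^{-w})$ has no zero with $\operatorname{Re}w>0$ if and only if $y\ge0$ and $v\le B(y)$. In that case its only zeros on the imaginary axis are $w=0$ when $y=0$, and one simple conjugate pair when $y>0$ and $v=B(y)$.

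**Lemma II.2** (Hurwitz covering [13]). Let $\Sigma\subset\mathbb C$ be a finite set or a closed segment, with at least two points. There is a unique holomorphic covering $\Phi:\mathbb D\setminus\{0\}\to\mathbb C\setminus\Sigma$ that has a simple pole at $0$ with positive residue. Denote this residue by $h(\Sigma)$. Every holomorphic $G:\mathbb D\setminus\{0\}\to\mathbb C\setminus\Sigma$ with a simple pole at $0$ equals $\Phi\circ\omega$, where $\omega:\mathbb D\to\mathbb D$ is holomorphic and vanishes only at $0$. Hence $|\operatorname{Res}_0G|\ge h(\Sigma)$, with equality only if $\omega$ is a rotation.

We have moved the base point of [13] to infinity. The covering corresponds to the subgroup generated by a large circle, the factorization is its lifting property, and the last assertion is Schwarz's lemma.

Translations of $\Sigma$ preserve $h$, and dilations scale it. For $\Sigma=[-2,2]$ we have $\Phi(q)=q+1/q$. For $\Sigma=\{0,1\}$ we have $\Phi=1/J$, where $J$ is the modular function [17]
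$$J(q)=16q\,\mathrm e^{Y(q)},\qquad Y(q)=8\sum_{m\ge1}(-1)^m\log(1+q^m).\tag{1}$$
Thus $h=d/4$ for a segment of length $d$, and $h=d/16$ for two points at distance $d$.

## III. Problem Definition

Consider $N$ agents on a connected undirected graph, with reference signals $\mathbf r(t)$ and a fixed gain $\alpha>0$. They run
$$\dot{\mathbf x}(t)=-\alpha\sum_{j=0}^mk_j\,\mathbf L\,\mathbf x(t-\tau_j)+\dot{\mathbf r}(t),\qquad\sum_{j=0}^mk_j=1,\tag{2}$$
with $\mathbf x(0)=\mathbf r(0)$ and $\mathbf x(t)=\mathbf 0$ for $t<0$. The weights $k_j$ are real, $\tau_0=0$, and $\tau_j\ge0$. We call $K(s)=\sum_jk_j\mathrm e^{-s\tau_j}$ a *combination* with $m$ delays. The algorithm of [1] is $K(s)=1-k+k\mathrm e^{-s\tau}$, where $k$ is the split factor. Set
$$\rho_0=\alpha\lambda_2,\quad\kappa_i=\frac{\lambda_i}{\lambda_2},\quad\kappa=\kappa_N,\quad D=\frac{\kappa\rho_0}{\kappa-1},\quad E=\{\alpha\lambda_i\}_{i=2}^N,\quad I=[\rho_0,\kappa\rho_0],$$
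with $D=\infty$ if $\kappa=1$.

The mean of $\mathbf x$ always equals the mean of $\mathbf r$. The remaining modes decouple, and the mode $\mu\in E$ has the fundamental solution
$$\dot z_\mu(t)=-\mu\sum_jk_jz_\mu(t-\tau_j),\qquad z_\mu(0)=1,\qquad\hat z_\mu(s)=\frac1{s+\mu K(s)}.\tag{3}$$
As in [1], the rate of convergence is given by the rightmost characteristic root:
$$\rho(K,E)=-\sup\{\operatorname{Re}s:\ s+\mu K(s)=0\text{ for some }\mu\in E\}.$$
We use the same notation for other sets of modes. Thus $\rho(K,I)$ is the rate that $K$ guarantees on all graphs with modes in $I$.

If the rate is positive and $\dot{\mathbf r}$ converges, the steady-state error equals that of the delay-free algorithm, because $\hat z_\mu(0)=1/\mu$. We make no such claim for general $\dot{\mathbf r}$.

For static references, the control input is $\mathbf u=\dot{\mathbf x}$. Without delay, its peak norm is $\|\alpha\mathbf L\mathbf x(0)\|$. We call $K$ *effort preserving* if $\|\mathbf u(t)\|\le\|\alpha\mathbf L\mathbf x(0)\|$ for every $\mathbf x(0)$ and almost every $t$. Since the modes are orthogonal, this is equivalent to
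$$|\dot z_\mu(t)|\le\mu\quad\text{for almost every }t>0\text{ and every }\mu\in E.\tag{4}$$
The effort comparison in [1] is stated in the maximum norm, but it is also carried out mode by mode.

Our objective is to determine four suprema of $\rho(K,E)$:

- $\rho_1^\star$, over one delay and any $k\in\mathbb R$;
- $\rho_{1,c}^\star$, over one delay and $k\in(0,1]$;
- $\rho^\star$, over all combinations;
- $\rho^\star_{\mathrm{eff}}$, over all effort-preserving combinations.

## IV. Optimal Acceleration Using Outdated Feedback

We begin with one delay. Once a target rate and a delay are fixed, the split factor can be eliminated. Define
$$M(r)=\frac1{b(r)}\min_{2\le i\le N}\frac{B\big((\kappa_i-1)r\big)}{\kappa_i},\qquad r>0.$$

**Theorem IV.1** (Joint optimum of the delay and the split factor). Consider (2) with one delay on a connected undirected graph.

(a) Let $\rho=g\rho_0$ with $g>1$, let $\tau>0$, and put $r=\rho\tau$. Some split factor gives rate at least $\rho$ with delay $\tau$ if and only if $1-1/g\le M(r)$. The smallest such factor is $k=(g-1)/(\mathrm e^r-1)$. Consequently,
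$$1-\frac{\rho_0}{\rho_1^\star}=\sup_{r>0}M(r),\qquad1-\frac{\rho_0}{\rho_{1,c}^\star}=\max_{r>0}\min\{M(r),1-\mathrm e^{-r}\}.\tag{5}$$

(b) If $1<\kappa\le5/2$, then $\rho_1^\star=D$, and the supremum is not attained.

(c) If $\kappa>5/2$, then $D<\rho_1^\star\le\frac95\rho_0$.

*Proof.* With $w=\tau(s+\rho)$, the function $\tau(s+\mu K(s))$ becomes $f$ of Lemma II.1, with
$$v=\mu\tau k\mathrm e^r,\qquad y=\mu\tau\big(1+k(\mathrm e^r-1)\big)-r.\tag{6}$$
If $y<0$, then $f$ has a positive zero, whatever the sign of $k$. Taking $\mu=\rho_0$ shows that rate $\rho$ requires $k\ge(g-1)/(\mathrm e^r-1)$. For these $k$, every mode has $v>0$ and $y\ge0$.

As $k$ increases, $y$ increases more slowly than $v$. By Lemma A.1(a), $v-B(y)$ therefore increases with $k$. So some $k$ works if and only if $k=(g-1)/(\mathrm e^r-1)$ works. For this $k$ and $\mu=\kappa_i\rho_0$,
$$v=\kappa_i(1-1/g)\,b(r),\qquad y=(\kappa_i-1)r.\tag{7}$$
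Lemma II.1 now gives the criterion in (a).

The condition $k\le1$ reads $1-1/g\le1-\mathrm e^{-r}$, which gives (5). The second supremum in (5) is attained: its objective is continuous and positive, and it vanishes as $r\to0$ and as $r\to\infty$, since $M\le1/b$.

For (b), Lemma A.1(a),(c) gives $M(r)\le B(3r/2)/(\kappa b(r))<1/\kappa$. Also $M(r)\to1/\kappa$ as $r\to0$. Hence $\rho_1^\star=D$, and no design attains it.

For (c), note that the minimum in $M(r)$ occurs at $i=N$ for small $r$. Since $B(y)=1+y/3+o(y)$ and $b(r)=1+r/2+o(r)$,
$$\kappa M(r)=1+\Big(\frac{\kappa-1}3-\frac12\Big)r+o(r).$$
This exceeds $1$ for small $r$, so $\rho_1^\star>D$.

For the upper bound, let first $r\le2$. The term $i=N$ and $B(y)\le1+y/2$ give
$$b(r)M(r)\le\frac r2+\frac{1-r/2}\kappa\le0.4+0.3r.$$
For $r\ge2$, the term $i=2$ gives $b(r)M(r)\le1\le0.4+0.3r$. Lemma A.1(b) then yields $M(r)\le4/9$, so $\rho_1^\star\le\frac95\rho_0$. ∎

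Next we allow any number of delays.

**Theorem IV.2** (Optimal rate with arbitrarily many delays). Consider a connected undirected graph with $\kappa>1$, and let $\Sigma=\{-1/\mu:\mu\in E\}$.

(a) $\rho^\star=1/(2h(\Sigma))$, and the supremum is not attained.

(b) $\sup_K\rho(K,I)=2D$.

(c) $2D<\rho^\star\le8D$. The upper bound is an equality if and only if $\mathbf L$ has exactly two distinct nonzero eigenvalues.

*Proof.* Let $\Phi$ be the covering of Lemma II.2, and write $h=h(\Sigma)$. By uniqueness, $\Phi$ commutes with conjugation. It has no critical points, so it decreases strictly from $+\infty$ on $(0,1)$. Lift the ray $[0,\infty)\subset\mathbb C\setminus\Sigma$, starting near $q=0^+$. By uniqueness of path lifting the lift is real, so it ends at a point $q_0\in(0,1)$ with $\Phi(q_0)=0$.

*Upper bound.* Suppose that $\rho(K,E)\ge\rho>0$. The map $q=s/(s+2\rho)$ sends $\{\operatorname{Re}s>-\rho\}$ onto $\mathbb D$. As a function of $q$, the quotient $K(s)/s$ omits $\Sigma$. Its only pole is simple, lies at $0$, and has residue $1/(2\rho)$. Lemma II.2 gives $\rho\le1/(2h)$.

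Equality would force $K(s)/s=\Phi(s/(s+2\rho))$. As $s\to+\infty$, the left side tends to $0$, while the right side is eventually negative and decreasing. So equality is impossible.

*Lower bound.* Let $q_0<2\rho h<\beta<1$. Choose $c>0$ such that $(\beta c+q_0\rho)/(c+\rho)=2\rho h$, and put
$$p(s)=\frac s{s+2\rho}\cdot\frac{\beta c+q_0(s+\rho)}{c+s+\rho},\qquad K_0(s)=s\,\Phi(p(s)).$$
On $\Pi_\rho$ we have $|p|\le\beta$, and $p$ vanishes only at $0$. Since $p'(0)=h$, the function $K_0$ is holomorphic at $0$, with $K_0(0)=1$. Since $p(\infty)=q_0$, it is also holomorphic at infinity.

Hence, on a slightly larger half-plane, $K_0$ is bounded and holomorphic and equals $K_0(\infty)+O(1/|s|)$. It is real on the real axis. Because $\Phi$ omits $\Sigma$, we have $s+\mu K_0(s)\ne0$ on $\Pi_\rho$ for all $\mu\in E$. Lemma B.2 supplies a combination with rate at least $\rho$. Letting $\rho\uparrow1/(2h)$ proves (a).

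The same proof applies with $I$ in place of $E$. Then $\Sigma$ is a segment of length $1/D$, which proves (b).

If $\Sigma_1\subsetneq\Sigma_2$, the covering for $\Sigma_2$ omits $\Sigma_1$ but is not onto $\mathbb C\setminus\Sigma_1$. Lemma II.2 therefore gives $h(\Sigma_1)<h(\Sigma_2)$. Comparing $\Sigma$ with its two extreme points and with the segment between them proves (c). ∎

This construction does not bound the number of delays. We now give explicit combinations that use only $\lambda_2$ and $\lambda_N$. For $n=1$, let $r=2$ and $P(w)=\pi/2+\mathrm e^{-w}$. For $n\ge5$, let
$$r=\frac{3\ln n}n<1,\qquad P(w)=1+2\sum_{j=1}^n\mathrm e^{-jr}\mathrm e^{-jw}.$$
In both cases, for $a>0$, define
$$g_n=\frac{P(0)}{P(r)},\qquad\tau=\frac r{g_na},\qquad K_{n,a}(s)=\frac{P(r+\tau s)}{P(r)}.$$
This combination has positive weights and the delays $\tau,2\tau,\dots,n\tau$.

**Theorem IV.3** (Explicit designs). Let $n=1$ or $n\ge5$.

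(a) $g_1>3/2$, and $g_n>2-6(\ln n/n)^2$ for $n\ge5$.

(b) $\rho(K_{n,a},[a,\infty))\ge g_na$, and $K_{n,a}$ satisfies (4) for every $\mu>0$.

(c) For every $0<\rho<g_nD$, some combination with at most $n+1$ delays satisfies $\rho(K,I)\ge\rho$.

*Proof.* (a) We have $g_1=(\pi+2)/(\pi+2\mathrm e^{-2})=1.506\ldots$. For $n\ge5$, $P$ is a truncation of the series for $\coth((w+r)/2)$, and $\mathrm e^{-nr}=n^{-3}$. Thus $P(0)\ge(1-n^{-3})\coth(r/2)$ and $P(r)\le\coth r$. It follows that
$$g_n\ge(1-n^{-3})\Big(1+\frac1{\cosh r}\Big)\ge2-\frac{r^2}2-\frac2{n^3}>2-6\Big(\frac{\ln n}n\Big)^2.$$

(b) Put $F(\theta)=\theta\operatorname{Re}P(\mathrm i\theta)+r\operatorname{Im}P(\mathrm i\theta)$. We first show that $F'(0)>0$ and that $F(\theta)>0$ for $\theta>0$.

For $n=1$, $F(\theta)=\theta(\pi/2+\cos\theta)-2\sin\theta$. Its derivative $\pi/2-\cos\theta-\theta\sin\theta$ is positive at $0$ and nonnegative on $[0,\pi]$. On $[\pi,2\pi]$ we have $\sin\theta\le0$, and beyond $2\pi$ we have $\theta(\pi/2-1)>2$.

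For $n\ge5$, the full series contributes
$$\frac{\theta\sinh r-r\sin\theta}{\cosh r-\cos\theta}\ge\frac{r\theta}4$$
to $F$. Here we used $\frac{\sinh r}r-1\ge\frac{\cosh r-1}4$ for $r\le1$, and Cusa's inequality $1-\frac{\sin\theta}\theta\ge\frac{1-\cos\theta}3$. The omitted terms contribute at most
$$2\theta\sum_{j>n}(1+jr)\mathrm e^{-jr}\le\frac{2(2+3\ln n)}{rn^3}\,\theta$$
in absolute value. The coefficient of $\theta$ is less than $r/4$, because $8(2+3\ln n)<9n\ln^2n$. This proves the claim about $F$.

With $w=r+\tau s$, the characteristic equation becomes
$$w-r+\nu P(w)=0,\qquad\nu=\frac\mu a\nu_0,\qquad\nu_0=\frac r{P(0)}.$$
Its roots in the right half-plane are bounded for bounded $\nu$, so their number changes only at the imaginary axis. At $\nu=0$ there is one such root. A root $\mathrm i\theta$ with $\theta>0$ would give $F(\theta)=0$. So the only crossing is at $w=0$, when $\nu=\nu_0$.

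There, $1+\nu_0P'(0)=F'(0)/P(0)>0$, so the root is simple and moves left. Hence there is no root with $\operatorname{Re}w>0$ when $\mu\ge a$. The rate is at least $r/\tau=g_na$.

For the effort, we have $\operatorname{Re}P(r+\mathrm i\theta)>0$ for all $\theta$. This is clear for $n=1$. For $n\ge5$, the real part is at least $\tanh r-n^{-6}/r>0$. Let $z^T$ be $z_\mu$ restricted to $[0,T]$. Multiplying (3) by $2z_\mu$, integrating, and applying Plancherel's theorem gives
$$z_\mu(T)^2-1=-\frac\mu\pi\int_{\mathbb R}\operatorname{Re}K_{n,a}(\mathrm i\theta)\,\big|\widehat{z^T}(\mathrm i\theta)\big|^2\,\mathrm d\theta\le0.$$
Thus $|z_\mu|\le1$. The weights are positive and sum to one, so (4) follows.

(c) Choose $0<\beta<1/(\kappa\rho_0)$ such that $a=\rho_0/(1-\beta\rho_0)$ satisfies $g_na>\rho$. Let
$$K^\varepsilon(s)=K_{n,a}(s)-\beta\,\frac{1-\mathrm e^{-\varepsilon s}}\varepsilon.$$
On $\Pi_\rho$ we have $|1-\mathrm e^{-\varepsilon s}|\le\varepsilon|s|\mathrm e^{\varepsilon\rho}$. Since $\beta\kappa\rho_0<1$, the zeros of $s+\mu K^\varepsilon(s)$ in $\Pi_\rho$ lie in one bounded set for all $\mu\in I$ and all small $\varepsilon$. On that set, as $\varepsilon\to0$, this function converges uniformly in $s$ and $\mu$ to
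$$(1-\beta\mu)\Big(s+\frac\mu{1-\beta\mu}K_{n,a}(s)\Big).$$
The limit has no zero in $\Pi_\rho$ by (b), since $\mu/(1-\beta\mu)\ge a$. So $K^\varepsilon$ works for small $\varepsilon$. ∎

The combinations in Theorems IV.2 and IV.3(c) can have large weights of both signs and can demand a large control effort. Our last theorem determines how much acceleration remains under the effort constraint. For $\kappa>1$, put
$$\ell(\kappa)=\ln\Big(\mathrm e+\ln\frac\kappa{\kappa-1}\Big).$$

**Theorem IV.4** (Optimal rate without extra control effort). Consider (2) on a connected undirected graph.

(a) $\rho^\star_{\mathrm{eff}}\ge2\rho_0$. In particular, $\rho^\star_{\mathrm{eff}}>\rho_1^\star$ if $\kappa>2$.

(b) If $\kappa=1$, then $\rho^\star_{\mathrm{eff}}=\infty$. There are absolute constants $c_1,c_2>0$ such that, for all $\kappa>1$,
$$c_1\,\ell(\kappa)\le\rho^\star_{\mathrm{eff}}/\rho_0\le c_2\,\ell(\kappa).$$
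As $\kappa\to1$, with error terms depending only on $\kappa$,
$$\mathrm e^{\gamma-1/2}-o(1)\le\frac{\rho^\star_{\mathrm{eff}}}{\rho_0\,\ell(\kappa)}\le\frac1{\ln2}+o(1).\tag{8}$$

(c) $\rho^\star_{\mathrm{eff}}>\rho^\star_{1,c}$.

*Proof.* For (a), use $K_{n,\rho_0}$, let $n\to\infty$, and compare with Theorem IV.1(b),(c).

In (b), the uniform upper bound follows from Lemma C.1 with $t_0=1/2$. Letting $\kappa\to1$ and then $t_0\uparrow\ln2$ gives the upper bound in (8). The lower bounds and the case $\kappa=1$ follow from Lemma C.2, together with (a) when $\kappa$ is bounded away from $1$.

For (c), let $\rho=g\rho_0=\rho^\star_{1,c}$, which is finite and attained by (5). By (a) and (b), we may assume $g\ge2$ and $\kappa>1$. Theorem IV.1 then forces $\kappa<2$. Let $K$ be an optimal design with $k=(g-1)/(\mathrm e^r-1)\le1$.

Since $b(r)>r$ and $g\ge2$, Lemma A.1(a) shows that
$$\xi\mapsto\xi(1-1/g)b(r)-B((\xi-1)r)$$
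is strictly increasing. So in (7) we have $v<B(y)$ whenever $\kappa_i<\kappa$. Write $\Delta_\mu(s)=s+\mu K(s)$. By Lemma II.1, the only roots on $\operatorname{Re}s=-\rho$ are:

- the root $-\rho$ of $\Delta_{\rho_0}$, where $\Delta_{\rho_0}'(-\rho)=1-v>0$;
- possibly a simple nonreal pair $s_1,\bar s_1$ of $\Delta_{\kappa\rho_0}$.

Let $K^\varepsilon=(1-\varepsilon)K+\varepsilon\mathrm e^{-s\sigma}$. At $\varepsilon=0$ these roots move with velocity
$$\frac{\mathrm ds}{\mathrm d\varepsilon}=-\mu\,\frac{\mathrm e^{-s\sigma}-K(s)}{\Delta_\mu'(s)}.$$
Take $\sigma$ large and, if the pair exists, such that $\mathrm e^{-s_1\sigma}/\Delta'_{\kappa\rho_0}(s_1)$ is a positive number. Then all these roots move left. The roots in any fixed right half-plane stay bounded and depend continuously on $\varepsilon$. Hence $\rho(K^\varepsilon,E)>\rho$ for small $\varepsilon>0$.

It remains to check the effort. Fix $\mu\in E$, and let $z$ be its fundamental solution for $K$. By (6), (7) and $\kappa<2$,
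$$\mu k\tau=v\mathrm e^{-r}\le(1+r/2)\mathrm e^{-r}<1.$$
The function $z$ is positive and nonincreasing on $[0,\tau]$. It then decreases strictly until its first zero, if there is one.

Suppose that after this zero $|z|$ has the maximum $m>0$, attained at $t_1$. Then $\dot z(t_1)=0$, so $kz(t_1-\tau)=-(1-k)z(t_1)$, and $z$ vanishes somewhere in $[t_1-\tau,t_1)$. Variation of constants from that point gives $m\le\mu k\tau\max\{1,m\}$. Hence $m<1$.

Thus there is $t_2>\tau$ such that $z>0$ on $[0,t_2]$ and $\sup_{t\ge t_2}|z(t)|<1$. By Lemma B.1, both properties persist for the solution $z^\varepsilon$ of $K^\varepsilon$ when $\varepsilon$ is small. The weights of $K^\varepsilon$ are nonnegative, so $z^\varepsilon$ is nonincreasing on $[0,t_2]$. Therefore $|z^\varepsilon|\le1$ everywhere, and (4) follows. ∎

**Remark IV.1** (Selecting the combination). Remark IV.1 of [1] singles out $k=1$ as the fastest choice in $(0,1]$, on the basis of an upper bound that involves only $\lambda_2$. This choice is not optimal when $\kappa\ge4$.

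Indeed, suppose that $k=1$ gives rate $g\rho_0$. In (6), the mode $\rho_0$ requires $g\le\mathrm e^r$. The mode $\kappa\rho_0$ then has $v\ge\kappa r$ and $v\le1+(v-r)/2$. Hence $g\le\mathrm e^{2/(\kappa+1)}<3/2$.

In contrast, $K_{1,\rho_0}$ has $k\approx0.079$ and $\tau\approx1.33/\rho_0$. It gives a rate above $1.5\rho_0$ on every graph, without extra effort. With more delays, $K_{n,\rho_0}$ approaches $2\rho_0$. By Theorem IV.2(b), no combination can guarantee more than this from $\lambda_2$ alone.

## V. Numerical Example

We evaluate the formulas with $\alpha=1$. The five-node graph of [1, Fig. 1] has Laplacian eigenvalues $0,3,3,5,5$. Thus $\rho_0=3$, $\kappa=5/3$ and $D=7.5$.

| Design | Rate |
|---|---|
| No delay | $3$ |
| $k=1.5$ with its best delay, as reported in [1] | $\approx6$ |
| Theorem IV.1(a) with $r=0.3$ ($k\approx3.54$, $\tau\approx0.0447$) | $\approx6.72$ |
| Supremum for one delay | $7.5$ |
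| Two delays, Theorem IV.3(c) | any rate below $11.3$ |
| Supremum of the rate guaranteed on $[3,5]$ | $15$ |
| Supremum for this graph | $60$ |

These rates are not subject to the effort constraint.

For a poorly conditioned example, take the path on ten nodes, where $\kappa=\cot^2(\pi/20)\approx39.9$. The choice $k=1$ gives less than $1.06\rho_0$, and no design with one delay exceeds $1.8\rho_0$. The effort-preserving combination $K_{50,\rho_0}$ gives more than $1.96\rho_0$.

## VI. Conclusion

For connected undirected graphs, we determined the supremum of the convergence rate under affine delayed feedback, both for one delay and for arbitrarily many. Under the peak effort constraint, several delays improve on one delay with $k\in(0,1]$ on every graph. The attainable acceleration is unbounded as $\kappa\to1$, but it grows only like $\ln\ln\frac1{\kappa-1}$. The exact constant in (8) remains open, as does the number of delays needed to approach $\rho^\star$ on a given graph.

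## Appendix A. The Stability Boundary Function

*Proof of Lemma II.1.* If $y<0$, or if $y=0$ and $v>1$, then $f$ is negative just to the right of $0$ and so has a positive zero. If $y=0$ and $v\le1$, then $0$ is the only zero with $\operatorname{Re}w\ge0$, because $|1-\mathrm e^{-w}|<|w|$ elsewhere in that half-plane.

Fix $y>0$ and increase $v$ from $0$, where the only zero is $-y$. Zeros in the right half-plane remain bounded for bounded $v$, and $f(0)\ne0$. A zero $\mathrm i\theta$ with $\theta>0$ means that $y=v(1-\cos\theta)$ and $\theta=v\sin\theta$. Equivalently,
$$\theta\tan(\theta/2)=y,\qquad v=\frac{y^2+\theta^2}{2y}.$$
The first such $v$ corresponds to the smallest $\theta$ and equals $B(y)$. Every such zero is simple and satisfies
$$\operatorname{Re}\frac{\mathrm dv}{\mathrm dw}=\operatorname{Re}\frac{\mathrm e^{\mathrm i\theta}-v}{\mathrm e^{\mathrm i\theta}-1}=\frac{1+v}2>0.$$
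So all crossings go to the right, and the lemma follows. ∎

**Lemma A.1** (Properties of $B$ and $b$).

(a) $B(y)$ is increasing and $B(y)-y/2$ is decreasing. In particular, $B(y)\le1+y/2$.

(b) $b(r)\ge r/2+\sqrt{1+r^2/6}\ge0.9+0.675r$.

(c) $B(3r/2)<b(r)$ for $r>0$.

*Proof.* With $t=\theta/2$, we have $y=2t\tan t$ and $B(y)=2t/\sin2t=y/2+t\cot t$. This proves (a).

Put $u=r/2$, so that $b(r)=u+u\coth u$. From $\sinh u\le u\mathrm e^{u^2/6}$ we obtain
$$(u\coth u)^2=u^2+\frac{u^2}{\sinh^2u}\ge1+\frac{2u^2}3.$$
This is the first inequality in (b). The second follows from the Cauchy–Schwarz inequality, since $0.9^2+6(0.175)^2<1$.

For (c), let $y=3u$, so that $t^2\le t\tan t=3u/2$. We must show that $u/2+t\cot t<u\coth u$. The function $(t^2/\sin^2t-1-t^2/3)/t^4$ has nonnegative Taylor coefficients, and its value at $\pi/2$ is less than $1/9$. Hence
$$\Big(\frac u2+t\cot t\Big)^2=\frac{u^2}4+\frac{t^2}{\sin^2t}-\frac{t^2}3\le1+\frac{u^2}4+\frac{t^4}9\le1+\frac{u^2}2<(u\coth u)^2.\qquad∎$$

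## Appendix B. Approximation by Finitely Many Delays

Fix $\rho>0$ and a compact set $E\subset(0,\infty)$. A *kernel* is the Laplace transform of a real measure on $[0,\infty)$ whose total variation integrates $\mathrm e^{\rho t}$. Its fundamental solutions are defined as in (3), with convolution against the measure.

**Lemma B.1** (Continuity). Let $K_n$ and $K_0$ be kernels that are uniformly bounded on $\Pi_\rho$, with $K_n\to K_0$ uniformly on bounded subsets of $\Pi_\rho$. Suppose that $s+\mu K_0(s)\ne0$ on $\Pi_\rho$ for all $\mu\in E$. Then the same holds for $K_n$ when $n$ is large. Moreover, the fundamental solutions $z_0$ are bounded and $z_n\to z_0$, both uniformly in $t\ge0$ and $\mu\in E$.

*Proof.* All possible zeros in $\Pi_\rho$ lie in one compact set, on which the convergence is uniform. This proves the first claim. It also gives $|\hat z_n(s)|\le C/(1+|s|)$ on $\Pi_\rho$, for $n=0$ and for all large $n$. Now
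$$\hat z_n-\hat z_0=-\mu(K_n-K_0)\hat z_n\hat z_0.$$
We may therefore invert along the imaginary axis, and dominated convergence gives $z_n\to z_0$ uniformly. Similarly, $\hat z_0-1/(s+1)$ is $O((1+|s|)^{-2})$ on $\Pi_0$, so $z_0$ is bounded. ∎

**Lemma B.2** (Sampling). Let $K_0$ be bounded and holomorphic on $\{\operatorname{Re}s>-\rho'\}$ for some $\rho'>\rho$. Suppose that it is real on the real axis and that $K_0(0)=1$. Suppose also that $K_0-Q=O(1/|s|)$ there, for a finite real sum $Q(s)=\sum_jc_j\mathrm e^{-s\sigma_j}$ with $\sigma_j\ge0$.

If $s+\mu K_0(s)\ne0$ on $\Pi_\rho$ for all $\mu\in E$, then there are combinations $K_n$ with $\rho(K_n,E)\ge\rho$ for large $n$. Their fundamental solutions satisfy $\dot z_n\to\dot z_0$ in $L^\infty(0,\infty)$, uniformly in $\mu\in E$.

*Proof.* By the Paley–Wiener theorem, $K_0-Q=\hat f$ with $f$ real and $\mathrm e^{\rho't}f\in L^2$. Thus $\mathrm e^{\rho t}f\in L^1$, and $K_0$ is a kernel. Define
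$$K_n(s)=Q(s)+\int_n^\infty f(u)\,\mathrm du+\int_0^nf(u)\,\mathrm e^{-s\lceil nu\rceil/n}\,\mathrm du.$$
This is a finite exponential sum with $K_n(0)=1$. The sequence satisfies the hypotheses of Lemma B.1, which gives the rate.

In equation (3) for $\dot z_n$, replacing $z_n$ by $z_0$ on the right causes a uniform error $o(1)$. The function $z_0$ is bounded, and hence Lipschitz on $[0,\infty)$. So for each $t$,
$$z_0(t-\lceil nu\rceil/n)-z_0(t-u)=O(1/n),$$
except for $u$ in an interval of length $1/n$, where the difference is bounded. Since $f\in L^1$, the convergence of the derivatives follows. ∎

## Appendix C. Two Estimates Under the Effort Constraint

Rescaling time preserves both $\rho/\rho_0$ and condition (4). We may therefore normalize $\rho_0$ as we wish.

**Lemma C.1** (Upper bound). For each $t_0\in(0,\ln2)$ there is a constant $C(t_0)$ such that, for every graph with $\kappa>1$,
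$$\frac{\rho^\star_{\mathrm{eff}}}{\rho_0}\le\frac{\ell(\kappa)}{t_0}+C(t_0).$$

*Proof.* Normalize $\rho_0=1$, so that $D=\kappa/(\kappa-1)$. Let $K$ be effort preserving, with $\rho(K,E)\ge\rho\ge2$. Put $Z=\hat z_1$ and $H=-Z'/Z$. Then $H$ is holomorphic for $\operatorname{Re}s>-\rho$. We bound its inverse transform from below using the effort, and from above using the rate.

*Step 1: the effort.* Let $\varphi=-\dot z_1$, so that $|\varphi|\le1$ and $sZ=1-\hat\varphi$. Define $\eta=\sum_{j\ge1}\varphi^{*j}/j$. Then $|\eta(t)|\le(\mathrm e^t-1)/t$, and $sZ=\mathrm e^{-\hat\eta}$ for $\operatorname{Re}s>1$. Hence $H=\hat\psi$ there, where $\psi(t)=1-t\eta(t)$ satisfies
$$2-\mathrm e^t\le\psi(t)\le\mathrm e^t.\tag{9}$$

*Step 2: the rate.* The function $D/(sZ)=D(1+K(s)/s)$ omits $0$ and $1$ on $\{\operatorname{Re}s>-\rho\}$, because $1,\kappa\in E$. With $q=s/(s+2\rho)$, Lemma II.2 gives
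$$sZ(s)=D\,J(\omega(q)),\qquad\omega'(0)=\frac\rho{8D}.$$
Since $\omega$ vanishes only at $0$ and $|\omega(q)|\le|q|$, we can write $\omega(q)=q\mathrm e^{-U(q)}$. Here $\operatorname{Re}U\ge0$ and $U(0)=\ln(8D/\rho)\le\ln(4D)$. By (1),
$$(s+2\rho)Z(s)=16D\exp\big(Y(\omega(q))-U(q)\big).$$
The Herglotz representation, termwise differentiation of (1), and the Schwarz–Pick lemma give, respectively,
$$|U'(q)|\le\frac{2\ln(4D)}{(1-|q|)^2},\qquad|Y'(\omega(q))|\le\frac8{(1-|q|)^3},\qquad|\omega'(q)|\le\frac1{1-|q|}.$$
On $\Pi_{\rho-1}$ we have $|s+2\rho|\ge1$ and $|\mathrm dq/\mathrm ds|\le1$. Also $1-|q|\ge|s+2\rho|^{-2}$ there, because $1-|q|^2=4\rho(\rho+\operatorname{Re}s)/|s+2\rho|^2$. Logarithmic differentiation therefore yields
$$|H(s)|\le\Lambda\,|s+2\rho|^8\quad\text{on }\Pi_{\rho-1},\qquad\Lambda=9+2\ln(4D).\tag{10}$$

*Step 3: comparison.* Fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(t_0,\ln2)$. Put $X(s)=\int\chi(t)\mathrm e^{st}\,\mathrm dt$. By (9) and Plancherel's theorem,
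$$0<\int(2-\mathrm e^t)\chi(t)\,\mathrm dt\le\int\psi(t)\chi(t)\,\mathrm dt=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=2}H(s)X(s)\,\mathrm ds.$$
The function $X$ decays faster than any power in vertical strips. By (10), we may move the line of integration to $\operatorname{Re}s=1-\rho$.

On that line $|s+2\rho|\le5|s|$, and ten integrations by parts give $|X(s)|\le C_\chi\mathrm e^{-\rho t_0}|s|^{-10}$. The last integral is thus at most $C_\chi'\Lambda\mathrm e^{-\rho t_0}$. Hence $\rho t_0\le\ln\Lambda+C_\chi''$. Since $\ln\Lambda\le\ell(\kappa)+\ln5$, the lemma follows. ∎

**Lemma C.2** (Lower bound). If $1<\kappa\le1+\mathrm e^{-9}$, there is a combination that satisfies (4) for all $\mu\in I$ and has
$$\rho(K,I)\ge\mathrm e^{\gamma-1/2}\rho_0\Big(\ln\ln\frac1{\kappa-1}-\ln3\Big).$$
In particular, for the single mode $\rho_0$, effort-preserving combinations reach arbitrarily large rates.

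*Proof.* Normalize $\rho_0=\mathrm e^{1/2-\gamma}=0.9256\ldots$, and put $\rho=\ln\big(\frac13\ln\frac1{\kappa-1}\big)>1$.

*Step 1: a characteristic function without zeros.* Let $\eta(t)=1/2$ on $[0,1)$ and $\eta(t)=1/t$ on $[1,\infty)$. Then $\hat\eta(s)=(1-\mathrm e^{-s})/(2s)+E_1(s)$, where $E_1$ is the exponential integral. We use two standard facts [18]:
$$E_1(s)=\int_0^1\frac{1-\mathrm e^{-st}}t\,\mathrm dt-\gamma-\log s,\qquad E_1(s)=\frac{\mathrm e^{-s}}s\big(1+O(1/|s|)\big).$$
The second holds as $s\to\infty$ with $|\arg s|\le3\pi/4$.

By the first fact, $\Delta(s)=s\mathrm e^{\hat\eta(s)}$ extends to an entire function without zeros, and $\Delta(0)=\rho_0$. By the second,
$$\Delta(s)=s+\tfrac12(1+\mathrm e^{-s})+O(1/|s|)$$
on every right half-plane. So $K_0=(\Delta-s)/\rho_0$ has the form required in Lemma B.2.

*Step 2: its fundamental solution.* Let $z$ be the fundamental solution for $K_0$ and $\mu=\rho_0$. Then $\hat z=1/\Delta$. Put $\varphi=-\dot z$. We have $\Delta'/\Delta=\hat\psi$, where $\psi(t)=1-t\eta(t)$ equals $1-t/2$ on $[0,1)$ and vanishes afterwards. Hence
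$$t\,z(t)=(\psi*z)(t).$$
At a first zero of $z$ the right side would be positive, so $z>0$. Differentiation gives
$$t\varphi(t)=\frac12z(t-1)+\frac12\int_{t-1}^tz(u)\,\mathrm du.$$
Thus $\varphi\ge0$, $z$ is decreasing, and $\int\varphi\le1$. By monotone convergence, $\int z=1/\Delta(0)=1/\rho_0$.

On $(0,1)$ this equation gives, in turn, $\varphi\le1/2$, $z\ge1-t/2$, $\varphi\ge3/8$ and $z\le1-3t/8$. So $\int_0^1z\le13/16$. For $t\ge1$ it then gives $\varphi\le1/2+13/32$. Hence $0\le\varphi\le29/32$ throughout.

*Step 3: the other modes.* For $\mu=(1+\delta)\rho_0$ with $0\le\delta\le\kappa-1$,
$$s+\mu K_0(s)=\Delta(s)\big(1+\delta T(s)\big),\qquad T(s)=1-\frac s{\Delta(s)}.$$
On $\Pi_0$ we have $T=\hat\varphi$, so $|T|\le1$. Together with $\int z=1/\rho_0$, this gives $|\Delta(\mathrm i\theta)|\ge\max\{|\theta|/2,\rho_0\}$.

For $\operatorname{Re}s\le0$ we have $|\Delta'/\Delta|=|\hat\psi|\le\mathrm e^{-\operatorname{Re}s}$. Integrating horizontally from the imaginary axis gives
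$$|T(s)|\le1+(2+\rho/\rho_0)\exp(\mathrm e^\rho)\le\exp(2\mathrm e^\rho)=(\kappa-1)^{-2/3}\quad\text{on }\Pi_\rho.$$
Therefore $|\delta T|<1$, and $s+\mu K_0(s)$ has no zero in $\Pi_\rho$.

The transform of $-\dot z_\mu$ is $(1+\delta)T/(1+\delta T)$. Thus
$$-\dot z_\mu=(1+\delta)\sum_{j\ge0}(-\delta)^j\varphi^{*(j+1)},\qquad|\dot z_\mu|\le\frac{1+\delta}{1-\delta}\cdot\frac{29}{32}<0.99\,\mu.$$
Lemma B.2, applied on $I$, now gives a combination that has rate at least $\rho$ and satisfies (4) for all $\mu\in I$. Undoing the normalization proves the bound. The last assertion follows by letting $\kappa\downarrow1$. ∎
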